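# Sharp Capacity Limits for Subspace Training of Wide Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only training of spiking neural networks (SNNs) becomes practical when the weights are confined to a $k$-dimensional subspace prepared offline (Qin et al., 2026). We ask how much the best possible subspace can learn, as measured by VC dimension. We study feedforward leaky integrate-and-fire networks with fixed leak, subtractive reset and a fixed readout, having depth $L$, width $n$, $T$ time steps and $d$ real parameters. Put $Q=\log_2 n+\frac12\log_2^2(2+T/L)$. If $n\ge 6T(k+L+T)$, the best subspace has VC dimension $(1+o(1))\,kLQ$ as $Q\to\infty$ with $\log L=o(Q)$. The upper bound does not need this width condition, and it gives a lower bound on the dimension of any subspace that serves many tasks. For all $k\le d$ and $n\ge12L$, the optimum is $\min\{kL,d\}$ up to logarithmic factors. Finally, the gain from depth requires accurate deployment. Suppose the base parameters receive independent uniform errors of size $\sigma$ and the subspace coordinates lie in $[-R,R]$. Then, on a fixed input set, each coordinate fits at most $\log_2(R/\sigma)$ labels, up to additive polylogarithmic terms. This bound is attained in an explicit range.

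## 1. Introduction

A neuromorphic chip that learns from forward passes alone needs no circuits for backpropagation. The price is that zeroth-order gradient estimates deteriorate with the number of trainable parameters. The SZO method of Qin et al. (2026) therefore trains only inside an affine subspace $\theta_0+Pz$, $z\in\mathbb R^k$, with $P$ extracted offline from a pretraining trajectory. Its convergence bound, its storage for $P$ and the cost of its coordinate-wise estimator all grow linearly in $k$.

The subspace must also contain a good model for whichever task the chip later meets. Qin et al. name this as a limitation, and suggest data-driven or meta-learned subspaces as a remedy. We determine how far any such remedy can go in the model of Section 2.

Counting parameters does not answer the question, because one coordinate of $z$ can act on every layer at every time step. A later layer can read digits of that coordinate which an earlier layer left unread. The reset of a spiking neuron can do the same over time. Our contributions are as follows.

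- **A sharp capacity law.** For $n\ge6T(k+L+T)$, the best subspace fits $\log_2n+\frac12\log_2^2(2+T/L)$ arbitrary labels per coordinate and per layer, up to an explicit error term (Theorem 5.1). Depth multiplies the capacity, but the layers must share the time steps.
- **A dimension lower bound for transfer.** We bound from below the dimension of every subspace that serves $M$ well-separated tasks, however it is chosen (Corollary 5.2).
- **The limit of compression.** For $n\ge12L$, dimension $d/L$ is necessary and sufficient to retain the VC dimension of the full parameter space, up to logarithmic factors (Theorem 5.3).
- **The effect of device mismatch.** With independent errors on the base parameters and bounded coordinates, the capacity per coordinate on fixed inputs is limited by the resolution of the device, up to polylogarithmic terms. This holds even if $z$ is tuned with unlimited precision after the errors are drawn (Theorem 5.4).

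For comparison, standard layerwise counting (Bartlett et al., 1998), applied to the unrolled network, gives the upper bound $O(k(L+T)\log(nLT))$, which is linear in $T$. The quadratic bound of Nguyen et al. (2025) on the number of spike trains assumes a constant input current, so it does not cover hidden layers. Appendix A discusses related work, and Appendices B–F contain the proofs.

## 2. Preliminaries

Logarithms are in base 2, and $[j]=\{1,\dots,j\}$. We assume $n\ge4$ and $1\le k\le d$. The constant $C$ and all $O(\cdot)$ constants depend only on the membrane time constant $\tau>1$.

### 2.1. Spiking Neural Networks

We use the leaky integrate-and-fire (LIF) neuron of Qin et al. (2026), with its threshold scaled to 1. Let $\lambda=1-1/\tau$ and $\beta=1/\lambda$. Starting from $u[0]=s[0]=0$,

$$u[t]=\lambda\,(u[t-1]-s[t-1])+I[t],\qquad s[t]=\mathbb I(u[t]>1),\qquad t\in[T].\tag{1}$$

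The network has $L$ fully connected layers of $n$ neurons. Layer $l$ receives the currents $W_ls_{l-1}[t]+b_l$, and the input is $s_0\in\mathbb R^{n\times T}$. The weights and biases form $\theta\in\mathbb R^d$, where $d=Ln(n+1)$. A *readout* is any fixed function from the spikes of layer $L$ to $\{0,1\}$.

Unrolling (1) gives

$$s[t]=1\iff D_t>\sum_{i<t}\beta^is[i],\qquad D_t:=\sum_{i\le t}\beta^iI[i]-\beta^t .\tag{2}$$

We call $D_t$ the *drive*. Any sequence of drives is realized by the currents $I[t]=\beta^{-t}(D_t-D_{t-1})+1-\lambda$, with $D_0=-1$.

### 2.2. Subspace Training and Capacity

Every SZO iterate lies in $\{\theta_0+Pz:z\in\mathbb R^k\}$, where $P\in\mathbb R^{d\times k}$. This subspace *shatters* $m$ inputs if each of their $2^m$ labelings is produced by some $z$. Define $\mathrm{Cap}=\mathrm{Cap}(k,n,L,T)$ as the largest such $m$ over all choices of $\theta_0$, $P$, readout and inputs. An upper bound on $\mathrm{Cap}$ constrains every optimizer and every way of building $P$.

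The *pattern* of $\theta$ on $m$ inputs lists all spikes of all neurons on these inputs. For a given subspace, $\Pi(m)$ denotes the largest number of patterns that it produces on $m$ inputs. We write

$$H=\log(2+T/L),\qquad Q=\log n+\tfrac12H^2,\qquad E=\sqrt Q\,\log Q+\log L .$$

## 3. Analysis of Spike Patterns in a Subspace

The threshold in (2) depends on the whole spike history, so one neuron can contribute exponentially many hyperplanes. A low-dimensional subspace nevertheless sees few spike trains.

**Proposition 3.1** (Spike trains along a subspace). *Let $q$ neurons run for $w$ steps with currents that are affine functions of $z\in\mathbb R^k$. As $z$ varies, they produce at most $\big(3(1+q/k)\,\Gamma(w)\big)^k$ joint spike trains, where*

$$\Gamma(w)=2^{h^2/2}\,(12\lceil\tau\rceil)^{h+1},\qquad h=\lceil\log w\rceil .$$

The proof identifies a spike train by its spike count and by the silent step at which it came closest to firing. When a window is halved, one half inherits this step. Only one new time index is therefore needed per halving, which gives the coefficient $\frac12$.

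**Lemma 3.2** (Patterns of a network).

*(a) For every $k$-dimensional subspace and every integer $B\ge1$,*
$$\Pi(m)\le\big(3(1+mnL/k)\,\Gamma(\lceil T/B\rceil)\big)^{k(L+B-1)} .$$

*(b) If $j$ coordinates of $\theta$ vary and the others are fixed, there are at most $(6m\Gamma(T))^j$ patterns on $m$ inputs.*

Depth is absent from part (b). Any gain from depth must come from directions that move several layers at once.

## 4. The Proposed Subspace Constructions

### 4.1. Reading Digits Through Time

For a binary word $X$, let $\overline X$ be its complement and let $\langle X\rangle=\sum_t\beta^tX[t]$. Let $g$ be the least integer with $\beta^g\ge4\tau^2$. Take digits $x_j\in[2^j]$ for $j\in[\ell]$, and let $Y_j$ be the word of length $2^j$ whose only 1 is at position $x_j$. Define by concatenation

$$X_0=0^g,\qquad U_j=0^{2^j+g}\;\overline{X_{j-1}},\qquad X_j=U_j\;Y_j\;X_{j-1}.\tag{3}$$

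The length of $X_j$ is $2^{j+1}(j+g)-g$. We store the digits in a number that is almost the value of the word it will generate. While the neuron emits $U_j$, its resets cancel the first $j-1$ digits from the drive and expose the next one.

**Lemma 4.1** (Temporal decoding). *Fix $\ell\ge1$. For digits $x=(x_1,\dots,x_\ell)$ and a remainder $e\in(0,1]$, put $z=\langle X_\ell\rangle+e$. The following hold with affine functions that do not depend on $(x,e)$.*

*(a) Each of $U_1,\dots,U_\ell,X_\ell$ is the spike train of a neuron whose drives are affine in $z$.*

*(b) For $j\in[\ell]$ and $0\le i\le2^j$, there is an affine $G_{j,i}$ such that $G_{j,i}(z)>\langle U_j\rangle$ if and only if $x_j\le i$.*

*(c) $\langle X_\ell\rangle$ is affine in $(\beta^{x_1},\dots,\beta^{x_\ell})$.*

One parameter thus produces $2^{\ell(\ell+1)/2}$ spike trains within $2^{\ell+1}(\ell+g)$ steps. The coefficient $\frac12$ in Proposition 3.1 is therefore optimal.

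### 4.2. Reading Digits Through Depth

We give each layer its own slot of at most $T/L$ steps. In that slot it subtracts everything decoded so far and reads $\ell$ new digits. It also uses its width to read one more digit with $J$ values.

**Proposition 4.2** (Layered decoding). *Let $J\ge1$ be a power of two. Let $\ell=0$, or let $\ell\ge1$ satisfy $2^{\ell+1}(\ell+g)\le T/L$. If $T(k+T+1)+3LTJ\le n$, then some $k$-dimensional subspace shatters $kL\big(\ell(\ell+1)/2+\log J\big)$ binary inputs.*

A second construction uses only the first time step. It allows much larger $k$ and tolerates errors in the parameters.

**Proposition 4.3** (Decoding with a margin). *Let $J\ge2$ be a power of two, $1\le L'\le L$ and $R>0$. Let $k_1,k_2$ be positive integers with $k\le k_1k_2$ and $k_1+k_2J+2L'J\le n$. There exist $\theta_0$, a matrix $P$ with orthonormal columns, a readout and $kL'\log J$ binary inputs with the following property. For every $\xi$ with $\|\xi\|_\infty\le Rn^{-3}J^{-L'}$, the set $\{\theta_0+\xi+Pz:z\in[0,R]^k\}$ shatters these inputs.*

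## 5. Theoretical Analysis

The counting bound and the layered construction agree to leading order.

**Theorem 5.1** (Capacity of the best subspace). *For all $k,n,L,T$, we have $\mathrm{Cap}\le kL(Q+CE)$. If $n\ge6T(k+L+T)$, then also $\mathrm{Cap}\ge kL(Q-CE)$. Under this width condition, if $Q\to\infty$ and $\log L=o(Q)$, then*

$$\mathrm{Cap}=(1+o(1))\;kL\Big(\log n+\tfrac12\log^2(2+T/L)\Big).$$

A *task* is a binary labeling of the input space. The next result bounds the number of tasks that one subspace can serve.

**Corollary 5.2** (Dimension needed for transfer). *Let $0<\epsilon<1/6$. Suppose $M\ge2$ tasks pairwise disagree with probability at least $3\epsilon$ under some input distribution. If a $k$-dimensional subspace with one readout contains, for each task, a model of error at most $\epsilon$, then*

$$k\ \ge\ \frac{\log M}{L\big(Q+CE+C\log(1/\epsilon)\big)} .$$

*Conversely, if $n\ge6T(k+L+T)$, some $k$-dimensional subspace solves exactly a $3\epsilon$-separated family of tasks with $\log M\ge(1-h_2(3\epsilon))\,kL(Q-CE)$. Here $h_2$ is the binary entropy.*

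The growth in $k$ continues until the subspace matches the whole parameter space.

**Theorem 5.3** (All subspace dimensions). *If $n\ge12L$, then for every $1\le k\le d$,*

$$\tfrac1{288}\min\{kL,d\}\ \le\ \mathrm{Cap}\ \le\ C\min\{kL,d\}\,\big(\log n+\log^2(2T)\big).$$

Now suppose the subspace is designed offline and deployed with errors. Let $P$ have orthonormal columns, as in SZO. Let $\xi$ be uniform on $[-\sigma/2,\sigma/2]^d$, let $R\ge\sigma$, and put $r=\log(R/\sigma)$. Define $\mathrm{Cap}_{R,\sigma}$ as the largest number of inputs that $\{\theta_0+\xi+Pz:z\in[-R,R]^k\}$ can shatter with probability at least $1/2$. Here $\theta_0$, $P$, the readout and the inputs are chosen before $\xi$ is drawn, and $z$ is chosen afterwards.

**Theorem 5.4** (Capacity under mismatch). *For all parameters,*

$$\mathrm{Cap}_{R,\sigma}\le k\big(r+C\log(d+r)+C\log^2(2T)\big).$$

*This also holds for any $\xi$ with independent coordinates whose densities are at most $1/\sigma$. For uniform $\xi$, if $n\ge\max\{2k,12L\}$, then*

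$$\mathrm{Cap}_{R,\sigma}\ge k\,\min\Big\{r-4\log n,\ L\log\frac n{12L}\Big\}.$$

*Under these conditions, $\mathrm{Cap}_{R,\sigma}=(1+o(1))\,kr$ whenever $\log n+\log^2(2T)=o(r)$ and $r\le L\log(n/(12L))$.*

## 6. Discussion on Subspace Design for On-Chip Learning

The bounds have three consequences for a chip that learns in a stored subspace.

**(1)** *Dense directions can be worth more than single weights.* By Lemma 3.2(b), training $k$ individual weights gives capacity $O(k\log(2k)+k\log^2(2T))$ at every depth. Directions that span all layers can give capacity proportional to $L$.

**(2)** *Strong compression requires a restricted task family.* When $n\ge12L$ and $d/k$ exceeds $L$ by more than logarithmic factors, every subspace loses capacity. Meta-learning can decide which tasks are kept, but Corollary 5.2 limits their number.

**(3)** *Precise training does not replace calibration.* Theorem 5.4 lets the learner choose a real vector $z$ with full knowledge of the errors. Even so, at fixed $r$, depth enters the bound only through $\log d$.

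## 7. Conclusion

We determined the capacity of the best training subspace of a wide LIF network, including the leading constants. We also located, up to logarithmic factors, the dimension at which this capacity saturates, and we bounded how much of it survives device mismatch.

**Limitations:** The results concern which models a subspace contains, and do not show that SZO finds them. The constructions use designed inputs and high-precision weights, and we make no claim that PCA subspaces attain the bounds. The sharp law requires $n\ge6T(k+L+T)$. Theorem 5.3 leaves a polylogarithmic gap, and we give no matching construction when the depth exceeds the width. Trainable leaks and trainable normalization layers make the potentials non-affine in $z$ and are not covered.

## A. Related Work

**Subspace-Based Learning.** Li et al. (2018) train in random subspaces, and Li et al. (2022) train in subspaces extracted from trajectories. Qin et al. (2026) combine the latter with zeroth-order SNN training. Zhang (2026) bounds the pseudo-dimension of ReLU networks under affine parameter tying, as a step toward approximation rates.

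**VC Dimension of Neural Networks.** Threshold networks with $d$ free weights have worst-case VC dimension $\Theta(d\log d)$, with no factor of depth (Baum & Haussler, 1989; Maass, 1994). Depth does appear for piecewise polynomial activations (Bartlett et al., 1998; 2019). We borrow layerwise counting and bit extraction from these two papers, and Proposition 4.3 adapts bit extraction to tied threshold gates. Koiran and Sontag (1998) study weights shared through recurrence. Zador and Pearlmutter (1996) study an integrate-and-fire neuron with a trainable time constant.

**Counting Spike Trains.** Nguyen et al. (2025) show that a neuron with constant current has at most $(T^2+T+2)/2$ spike trains. Our relay neuron is a variant of their identity map. The preprint arXiv:2612.11799 proves a quadratic bound when the currents are fixed and the initial potential varies, and Lemma B.2 is an ordering statement of the same kind. In our setting all currents vary with $z$.

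**Parametric and Average-Case Geometry.** The halving in Proposition 3.1 and the recursion (3) are inspired by the $n^{\Theta(\log n)}$ bounds for parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Chillara et al. (2026) treat that problem with several parameters. Lemma B.1 uses the standard basis argument of generalized linear programming (Amenta, 1994). Counting vertices in expectation, as in Theorem 5.4, follows Hanin and Rolnick (2019).

## B. Proofs of Proposition 3.1 and Lemma 3.2

A *convex code* is a partial function from $\mathbb R^k$ to a finite set whose fibers are convex. For a list $F=(f_1,\dots,f_q)$ of convex codes, let $\#F$ be the number of tuples $(f_1(z),\dots,f_q(z))$ taken at points where all are defined.

**Lemma B.1** (Reduction to $k$ codes). *If $q\ge k$, then $\#F\le\sum_{S\subseteq[q],\,|S|=k}\#(f_i)_{i\in S}$.*

*Proof.* Choose one witness point for each tuple. Let $K_{i,a}$ be the convex hull of the witnesses at which $f_i=a$. It is compact and lies in the fiber $f_i^{-1}(a)$.

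For a tuple $(a_i)$, let $p$ be the lexicographically least point of $\bigcap_iK_{i,a_i}$. The point $p$ determines the tuple. The set of points lexicographically smaller than $p$ is convex and misses this intersection. By Helly's theorem, some $k+1$ of these $q+1$ convex sets have no common point. The lexicographic set is among them, because all the others contain $p$.

Hence $p$ is the least point of $\bigcap_{i\in S}K_{i,a_i}$ for some $S$ of size $k$. So $S$ and $(a_i)_{i\in S}$ determine the whole tuple. ∎

For a time window starting at $t_0$, call $v=u[t_0]-I[t_0]$ the *carry*.

**Lemma B.2** (Ordering of runs). *Consider two runs with the same currents and with carries satisfying $0<v-v'\le a$, where $a$ is an integer. Let $\Delta_t=u[t]-u'[t]$ and $\delta_t=\sum_{t_0\le i<t}(s[i]-s'[i])$. Then $0\le\delta_t\le a$ and $0<\Delta_t+\delta_t\le a$ for all $t\ge t_0$.*

*Proof.* Both claims hold at $t_0$. Assume them at $t$. If $\delta_t=0$, then $\Delta_t>0$, so $s[t]\ge s'[t]$. If $\delta_t=a$, then $\Delta_t\le0$, so $s[t]\le s'[t]$. Hence $0\le\delta_{t+1}\le a$. By (1),

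$$\Delta_{t+1}+\delta_{t+1}=\lambda(\Delta_t+\delta_t)+(1-\lambda)\delta_{t+1}\in(0,a].\qquad∎$$

*Proof of Proposition 3.1.* Extend the currents by zeros to $2^h$ steps, and put $\kappa=\lceil\tau\rceil$.

**Tags.** Fix a neuron and a window starting at $t_0$. Call a word *admissible at $z$* if it is produced on this window from a carry

$$\sum_{i<t_0}\lambda^{t_0-i}I[i]-\rho\qquad\text{for some }\rho\in[0,\tau-1].$$

One step replaces $\rho$ by $\lambda(\rho+s)$, which again lies in $[0,\tau-1]$. So restrictions of admissible words to subwindows are admissible. The true spike train is admissible on the full window.

The *pivot* of an admissible word is the earliest silent time that minimizes $\beta^t(1-u[t])$ among its silent times. If there is no silent time, the pivot is $*$. With the word held fixed, a change of carry shifts all these quantities equally. The pivot therefore depends only on the word and on $z$. The *tag* of the word consists of its pivot and its spike count modulo $\kappa$.

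**At a given $z$, the tag determines the word.** Take two admissible words with the same tag. If the pivot is $*$, both consist of ones. Otherwise let $t$ be the pivot. By Lemma B.2 with $a=\kappa-1$, their spike counts differ by less than $\kappa$, so the counts are equal.

Raise each carry until $u[t]=1$, allowing it to leave the admissible range. Neither word changes: firing potentials only increase, and silent potentials stay at most 1 by the choice of $t$. The two runs now agree from time $t$ on, so they also have equal counts before $t$. Thus $\Delta_t+\delta_t=0$. Lemma B.2, with $a$ large, forces the raised carries to be equal. The words therefore coincide.

Each neuron, window and tag thus defines a partial function from $z$ to words. This function is a convex code. Indeed, the requirement that a given word be produced with a given pivot is a system of strict and weak linear inequalities in $(z,\rho)$, and projection preserves convexity.

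**Halving.** Let $N_j$ be the maximum of $\#F$ over lists of $k$ such codes with windows of length $2^j$. We have $N_0\le1$, since the tag specifies a word of length one.

Split a word of length $2^j$ into halves. The half containing the pivot has the same pivot, and if the pivot is $*$, both halves have pivot $*$. The two count residues have a known sum. Given the tag of the word, there are thus at most $\kappa(2^{j-1}+1)\le\kappa2^j$ possibilities for the pair of half tags.

Once these tags are chosen for all $k$ words, the words are determined by a list of $2k$ codes on windows of length $2^{j-1}$. Lemma B.1 gives

$$N_j\le(\kappa2^j)^k\binom{2k}kN_{j-1}\le(4\kappa2^j)^kN_{j-1}.$$

A full spike train has one of at most $\kappa2^{h+1}$ tags. So the number of joint trains of any $k$ neurons is at most

$$\Big(\kappa2^{h+1}(4\kappa)^h2^{h(h+1)/2}\Big)^k\le\Gamma(w)^k .$$

Finally, the true spike train of a neuron is itself a convex code. Add $k$ silent neurons to the list, apply Lemma B.1, and use $\binom{q+k}k\le(3(1+q/k))^k$. ∎

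*Proof of Lemma 3.2.* (a) Pad time to $B$ blocks of length $\lceil T/B\rceil$. Reveal the spikes of layer $l$ in block $i$, on all inputs, in round $l+i-1$.

Fix the spikes revealed in earlier rounds. The currents and carries of the present round then agree with fixed affine functions of $z$, and each carry can be absorbed into the first current of its block. A round involves at most $mnL$ pairs of a neuron and an input. Apply Proposition 3.1 in each of the $L+B-1$ rounds.

(b) Reveal the neurons one at a time, in layer order. Given the earlier spikes, a neuron with no free parameter is determined. A neuron with $j'\ge1$ free parameters has currents affine in those parameters alone. It therefore has at most $(3(1+m)\Gamma(T))^{j'}\le(6m\Gamma(T))^{j'}$ joint trains on the $m$ inputs. The exponents $j'$ sum to $j$. ∎

## C. Proof of Lemma 4.1

Call a word $X$, depending on $x$, *playable* if there are affine functions $D_t$ such that, for all $(x,e)$ and all $\rho\in[0,\tau]$, the quantity

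$$D_t(z)-\rho-\sum_{i<t}\beta^iX[i]$$

is positive when $X[t]=1$ and negative when $X[t]=0$. Taking $\rho=0$ and using (2), a playable word is a spike train.

The identity $\tau+\sum_{i=1}^N\beta^i=\tau\beta^N$ gives the last two of the following closure rules.

- Words of zeros are playable, with $D_t=-1$.
- Complements of playable words are playable. Use the drives $\tau\beta^{t-1}-D_t$ and apply the hypothesis at $\tau-\rho$.
- If $X$, of length $N$, and $X'$ are playable, so is $XX'$. Use $\beta^ND'_t$ at time $N+t$ and apply the hypothesis for $X'$ at $\beta^{-N}(\rho+\langle X\rangle)\in[0,\tau]$.

**Values of the words.** Write $V_j=\langle X_j\rangle$. At level $j$, let $N$ be the length of $X_{j-1}$, and put

$$f=2^j+g,\quad p=f+N,\quad K=\beta^{N+2^j}-1,\quad c=\beta^f\sum_{i=1}^N\beta^i,\quad\gamma=\beta^p/K .$$

These constants depend on $j$ but not on $(x,e)$, and $p$ is the length of $U_j$. Since $N\ge g$, we have $K\ge3$. Hence $\gamma=\beta^g(K+1)/K$ lies in $[\beta^g,\frac43\beta^g]$. From (3),

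$$\langle U_j\rangle=c-\beta^fV_{j-1},\qquad V_j=c+\beta^fKV_{j-1}+\beta^{p+x_j}.\tag{4}$$

Unrolling the second identity proves (c).

Define affine functions of $z$ by $y_\ell=z$ and $y_{j-1}=(y_j-c)/(\beta^fK)$. Let $e_j=y_j-V_j$, so that $e_\ell=e$. By (4),

$$\beta^fe_{j-1}=\gamma\beta^{x_j}+e_j/K .\tag{5}$$

If $0\le e_j\le2$, the right side lies in $[0,\frac43\beta^f+\frac23]$, so $0\le e_{j-1}\le2$. Thus every $e_j$ lies in $[0,2]$.

**Exposing a digit.** Set

$$G_{j,i}(z)=c-\beta^fy_{j-1}+\gamma\beta^i+\tau+1 .$$

By (4) and (5), for $\rho\in[0,\tau]$,

$$G_{j,i}(z)-\rho-\langle U_j\rangle=\gamma(\beta^i-\beta^{x_j})+\eta,\qquad\eta=\tau+1-\rho-e_j/K\in[\tfrac13,\tau+1].\tag{6}$$

We have $\gamma(\beta-1)\ge4\tau^2/(\tau-1)>\tau+1$. So (6) is negative for $0\le i<x_j$ and positive for $i\ge x_j$. This proves (b).

**Induction.** The word $X_0$ is playable. If $X_{j-1}$ is playable, so is $U_j$. After $U_j$, apply the drive $G_{j,i}$ at time $p+i$ for $i\in[2^j]$. By (6), the first spike in this block occurs at $i=x_j$.

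Since $\eta<\gamma\beta^{x_j}$, the quantity (6) is always below $\gamma\beta^{2^j}\le\frac43\beta^f<\beta^p$. The reset from that spike subtracts $\beta^{p+x_j}$, which makes all later comparisons in the block negative. Hence $U_jY_j$ is playable, and so is $X_j$. This proves (a). ∎

## D. Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* If $\ell\ge1$, put $U_{\ell+1}=X_\ell$. If $\ell=0$, let $U_1$ be the empty word. In both cases let $N$ be the length of $U_{\ell+1}$ and let $V(x)=\langle U_{\ell+1}\rangle$. Then $LN<T$.

**Encoding.** Each coordinate $z_a$ stores, for every layer $l$, digits $x^{(l)}_j\in[2^j]$ for $j\in[\ell]$ and a digit $x^{(l)}_{\ell+1}\in[J]$. Together these digits represent $b=L(\ell(\ell+1)/2+\log J)$ arbitrary bits. Put $Z=\tau\beta^N$ and $z^{(L+1)}=Z$, and define

$$z^{(l)}=V(x^{(l)})+e^{(l)},\qquad e^{(l)}=\frac{x^{(l)}_{\ell+1}-1+z^{(l+1)}/Z}{J},\qquad z_a=z^{(1)} .$$

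Since $0\le V\le Z-\tau$, downward induction gives $e^{(l)}\in(0,1]$, $z^{(l)}\in(0,Z]$ and $\lceil Je^{(l)}\rceil=x^{(l)}_{\ell+1}$. Solving for $z^{(l+1)}$ and using Lemma 4.1(c) yields the following fact.

($\star$) The number $z^{(l)}$ is a fixed affine function of $z_a$ and of the indicators $\mathbb I(x^{(l')}_j=i)$ with $l'<l$.

**Inputs and relays.** There are $kT$ clock channels $(a,t)$ and $b$ query channels. On input $(a,q)\in[k]\times[b]$, clock channel $(a,t)$ fires at time $t$ for each $t$, and query channel $q$ fires at time $T$. Nothing else fires.

A neuron with zero bias and a single weight $1+1/\tau$ copies any binary train, because by induction $u[t]-s[t]$ stays in $[0,1)$. We use such relays to copy all input channels, and all test neurons defined below, to every later layer.

**Test neurons.** Layer $l$ has a test neuron $(j,i,t)$ for each $j\in[\ell+1]$, each $i$ from 0 to the largest value of digit $j$, and each $t$ with $lN<t\le T$.

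This neuron receives zero current through time $(l-1)N$, and we measure its drives from that time. It first emits $U_j(x^{(l)})$, using Lemma 4.1(a) with parameter $z^{(l)}$. This takes at most $N$ steps. Afterwards its drive is $-1$ except at time $t$, when it is set as follows.

- For $j\le\ell$, the drive is $G_{j,i}(z^{(l)})$. By (2) and Lemma 4.1(b), the neuron fires if and only if $x^{(l)}_j\le i$.
- For $j=\ell+1$, the drive is $z^{(l)}-i/J$. The neuron fires if and only if $x^{(l)}_{\ell+1}>i$.

Consequently, the difference between the trains of $(j,i,t)$ and $(j,i-1,t)$ is $\pm\mathbb I(x^{(l)}_j=i)$ at time $t$ and zero at all other times. The sign depends only on $j$.

**Weights.** We supply these currents by induction on $l$, with zero biases. At a time $t'>(l-1)N$, the required current is affine in $z^{(l)}$. By ($\star$), it equals $\alpha z_a+\alpha'$ plus a fixed linear combination of indicators from layers $l'<l$.

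Put the weight $\alpha z_a+\alpha'$ on clock channel $(a,t')$, for every $a$. Supply each indicator by opposite constant weights on the test neurons $(j,i,t')$ and $(j,i-1,t')$ of layer $l'$, or on their relays. These neurons exist because $t'>l'N$. Each contribution acts only at time $t'$, so we may add the weights over all contributions. Every weight is affine in $z$, which defines $\theta_0$ and $P$.

**Readout and width.** At time $T$, the last layer displays $q$ and all the digits of $z_a$. The readout returns the $q$-th stored bit. All $kb$ inputs are therefore shattered.

Both $\ell(\ell+1)/2$ and $\sum_{j\le\ell}(2^j+1)$ are at most $T/L$. So the number of neurons needed in a layer is at most

$$kT+(T+LJ)+LT(T/L+J+1)\le T(k+T+1)+3LTJ\le n.\qquad∎$$

*Proof of Proposition 4.3.* At $t=1$ each neuron is a threshold gate, and the readout uses only this step. Index the coordinates by $k$ pairs $(a,c)\in[k_1]\times[k_2]$. Each pair stores digits $x_1,\dots,x_{L'}\in\{0,\dots,J-1\}$ as

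$$\zeta_{a,c}=\sum_{l\le L'}x_lJ^{-l}+\tfrac12J^{-L'}\in(0,1).$$

Set $\zeta_{a,c}=0$ for unused pairs. An input consists of three one-hot vectors: $\mathsf a$ selects $a$, $\mathsf c$ selects $c$, and the third selects one of the $L'\log J$ bits. Every layer copies these vectors.

Layer $l\le L'$ has a comparator $(c,i)$ for each $c\in[k_2]$ and $i\in[J-1]$, with

$$u-1=\sum_a\zeta_{a,c}\,\mathsf a_a-\sum_{l'<l}x_{l'}J^{-l'}-iJ^{-l}-2(1-\mathsf c_c).$$

Here $x_{l'}$ denotes the digits of the selected pair. For the selected $c$, the right side is an odd multiple of $\frac12J^{-L'}$, and it is positive exactly when $x_l\ge i$. For any other $c$, it is below $-1$.

For each $i$, layer $l+1$ takes the OR over $c$ of these comparators, and later layers copy the result. Each earlier digit is thus a sum of spikes in the preceding layer, so the displayed potential can be implemented. Copy and OR gates use $u-1=(\text{sum of inputs})-\frac12$, and unused neurons have $u-1=-\frac12$. The width used is at most $k_1+k_2J+2L'J$, and the last layer determines the queried bit.

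Each $\zeta_{a,c}$ occupies its own set of $\nu=L'(J-1)\le n$ weights. Let the corresponding column of $P$ be the indicator of this set divided by $\sqrt\nu$. Rescale the weights and biases so that every $u-1$ is multiplied by $R/\sqrt\nu$. The network is then $\theta_0+Pz$ with $z=R\zeta\in[0,R]^k$.

Every gate now has margin at least $RJ^{-L'}/(2\sqrt n)$. Given correct spikes in the preceding layer, $\xi$ changes a potential by at most $(n+1)Rn^{-3}J^{-L'}$. This is below the margin for $n\ge4$, so no spike changes. ∎

## E. Proofs of Theorem 5.1, Corollary 5.2 and Theorem 5.3

**Lemma E.1** (Solving the counting bound). *If $\log\Pi(m)\ge\alpha m$ for some $\alpha\in(0,1]$, then $\log\Pi(m)\le kL\big(Q+CE+C\log(1/\alpha)\big)$.*

*Proof.* Apply Lemma 3.2(a) with $B=\lceil L/Q\rceil$. Then $L+B-1\le L(1+1/Q)$ and $\lceil T/B\rceil\le Q(2+T/L)$. Since $H\le\sqrt{2Q}$ and $Q\ge2$,

$$\log\Gamma(\lceil T/B\rceil)\le\tfrac12(H+\log Q+1)^2+O(H+\log Q)\le\tfrac12H^2+O(\sqrt Q\log Q).$$

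Put $y=\log\Pi(m)/(kL)$. The hypothesis gives $1+mnL/k\le(1+y)nL^2/\alpha$. Hence

$$y\le X+2\log(1+y),\qquad X=Q+O(E+\log(1/\alpha)).$$

This first gives $y=O(X)$, and then $y\le X+O(\log X)$. The last term is $O(E+\log(1/\alpha))$. ∎

*Proof of Theorem 5.1.* A shattered set of size $m$ has $\log\Pi(m)\ge m$. Lemma E.1 with $\alpha=1$ gives the upper bound.

For the lower bound, let $J$ be the largest power of two not exceeding $n/(6LT)$. The width condition gives $J\ge1$ and $T(k+T+1)+3LTJ\le n$. Moreover,

$$\log J\ge\log n-\log(12LT)\ge\log n-H-2\log L-4 .$$

Take the largest $\ell$ allowed in Proposition 4.2. Then $\ell\le H$ and $2^{\ell+2}(\ell+1+g)>T/L$, so $H-\ell=O(\log(2H))$. It follows that

$$\ell(\ell+1)/2\ge\tfrac12H^2-H(H-\ell)\ge\tfrac12H^2-O(\sqrt Q\log Q).$$

Adding the two estimates gives $\mathrm{Cap}\ge kL(Q-CE)$. Finally, $E=o(Q)$ when $Q\to\infty$ and $\log L=o(Q)$. ∎

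*Proof of Corollary 5.2.* The $M$ models pairwise disagree with probability at least $\epsilon$. Draw $m=\lceil2\ln M/\epsilon\rceil$ independent inputs. A given pair of models agrees on all of them with probability at most $M^{-2}$, so some draw separates every pair. Thus $\log\Pi(m)\ge\log M\ge\epsilon m/3$. Apply Lemma E.1 with $\alpha=\epsilon/3$.

For the converse, use the uniform distribution on a shattered set of size $m=\mathrm{Cap}$. A Hamming ball of radius $3\epsilon m$ contains at most $2^{h_2(3\epsilon)m}$ labelings. Greedy selection therefore yields at least $2^{(1-h_2(3\epsilon))m}$ separated labelings, all realized by the subspace. ∎

*Proof of Theorem 5.3.* Since $L\le n$, Theorem 5.1 gives $\mathrm{Cap}=O\big(kL(\log n+\log^2(2T))\big)$. By Lemma 3.2(b) with $j=d$, a shattered set also satisfies $2^m\le(6m\Gamma(T))^d$. Hence $m=O\big(d(\log d+\log^2(2T))\big)$, and $\log d=O(\log n)$. This proves the upper bound.

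For the lower bound, use Proposition 4.3 with $\xi=0$, $J=2$, $L'=L$ and $k_1=k_2=\lfloor n/6\rfloor$, on $\min\{k,k_1^2\}$ coordinates. The width needed is $3k_1+4L\le n$. It shatters $\min\{kL,Lk_1^2\}$ inputs, and $Lk_1^2\ge Ln^2/144\ge d/288$. ∎

## F. Proof of Theorem 5.4

**Upper bound.** Fix $m$ inputs, and put $A=6m\Gamma(T)$ and $F=mnLT$. The parameters that produce a given pattern $\pi$ form a convex set $C_\pi\subseteq\mathbb R^d$. It is defined by $F$ linear inequalities, one for each input, neuron and time. We consider only nonempty $C_\pi$. The closure $\overline C_\pi$ is then obtained by making all the inequalities weak.

If $\pi$ occurs in the perturbed subspace, the polytope

$$\{z\in[-R,R]^k:\theta_0+\xi+Pz\in\overline C_\pi\}$$

has a vertex. That vertex is determined by $k$ linearly independent tight constraints among $F+2k$. Call their index set its *type*. There are at most $\binom{F+2k}k\le(9F)^k$ types.

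Fix a type with $j$ pattern constraints and $k-j$ box constraints. Absorb the $k-j$ fixed coordinates of $z$ into a base point $\theta_1$, and let $P'$ consist of the other $j$ columns of $P$. Neither depends on $\pi$.

For a given $\pi$, write the tight pattern constraints as $G\theta=c$, where $G\in\mathbb R^{j\times d}$. The type can occur only if $GP'$ is invertible. If it occurs, then

$$\theta_1+\xi+P'y\in\overline C_\pi\cap\{G\theta=c\}\quad\text{for some }y\in[-R,R]^j .\tag{7}$$

Choose $S\subseteq[d]$ of size $j$ to maximize $|\det G_S|$. The flat $\{G\theta=c\}$ is then an affine graph $\theta=\phi(\omega)$ over the coordinates $\omega=\theta_{S^c}$. Consider the change of variables

$$(\omega,y)\mapsto\xi=\phi(\omega)-P'y-\theta_1 .$$

The map $\xi\mapsto(\xi_{S^c},G\xi)$ has determinant $\pm\det G_S$. Composing the two gives a block triangular map with determinant $\pm\det(GP')$. So our change of variables has Jacobian $|\det(GP')|/|\det G_S|$. This is at most $d^j$ by the Cauchy–Binet formula, since every minor of $P'$ has absolute value at most 1.

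Bound the densities of the coordinates $\xi_S$ by $1/\sigma$, and integrate over $\omega$. The probability of (7) is at most

$$\Big(\frac d\sigma\Big)^j\int_{[-R,R]^j}\Pr\big[(\theta_1+\xi+P'y)_{S^c}\in\mathrm{proj}_{S^c}\,\overline C_\pi\big]\,dy .$$

We may replace $\overline C_\pi$ by $C_\pi$ here, because a convex set differs from its closure by a null set. The event then says that $C_\pi$ meets the coordinate flat through $\theta_1+\xi+P'y$ with free coordinates $S$. By Lemma 3.2(b), each such flat meets at most $A^j$ of the sets $C_\pi$.

Sum over $\pi$ and over the at most $d^j$ choices of $S$. The expected number of patterns with a vertex of the given type is at most $(2d^2AR/\sigma)^j\le(2d^2A\,2^r)^k$. Summing over types and using $F\le mdT$,

$$\mathbb E[\text{number of patterns}]\le\big(108\,m^2d^3\,T\,\Gamma(T)\,2^r\big)^k .$$

If the inputs are shattered with probability at least $1/2$, the left side is at least $2^{m-1}$. Since $k\le d$, we obtain

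$$m/k\le r+2\log(m/k)+O(\log d+\log^2(2T)).$$

Solving as in Lemma E.1 gives $m/k\le r+O(\log(d+r)+\log^2(2T))$.

**Lower bound.** Let $J$ be the largest power of two not exceeding $n/(6L)$. Then $J\ge2$ and $J\ge n/(12L)$. Put $k_1=k$, $k_2=1$ and

$$L'=\min\Big\{L,\ \Big\lfloor\frac{r-3\log n}{\log J}\Big\rfloor\Big\}.$$

If $L'<1$, then $r<4\log n$ and there is nothing to prove. Otherwise $k+J+2L'J\le n$ and $\sigma\le Rn^{-3}J^{-L'}$. Proposition 4.3 therefore applies to every realization of $\xi$, and shatters

$$kL'\log J\ \ge\ k\min\Big\{L\log\frac n{12L},\ r-4\log n\Big\}$$

inputs. The asymptotic statement follows from the two bounds, because $\log d=O(\log n)$ when $L\le n$. ∎
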